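\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ts}{\theta^*}
\newcommand{\hth}{\hat\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\req}{\mathcal{R}_{\mathrm{eq}}}

\title{A Short Proof of the Risk Formula for\\ Performative Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is retrained after deployment learns from labels it has itself
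influenced. For high-dimensional ridge regression, Cyffers, Mirrokni and
Mondelli showed that the risk after two rounds of this loop concentrates around
an explicit formula, up to terms quadratic in the performative effect. Their
proof rests on a characterization of the law of the ridge estimator, obtained
from the convex Gaussian min-max theorem. We give a short proof from first
principles. Removing one feature yields an exact expression for each coordinate
of the estimator and leaves two scalars to be determined. A trace identity gives
the first, and an energy identity gives a linear equation for the second. The
argument proves the theorem in full, under fewer assumptions, and improves the
failure probability at accuracy $\delta$ in dimension $p$ from
$Cpe^{-p\delta^4/C}$ to $3e^{-p\delta^2/C}$.
\end{abstract}

\section{Introduction}

Predictions about people often change the outcomes being predicted. Performative
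learning \citep{perdomo} models this by letting the data distribution depend on
the deployed parameter. The simplest response is repeated risk minimization
(RRM): collect new data, retrain, and deploy again. \citet{cmm} asked how a
learner who follows RRM should regularize. Their main theorem (Theorem~5.1
there) is a deterministic equivalent for the risk of ridge regression after two
rounds, when the numbers of features and samples are proportional. Their
conclusions about the optimal penalty in this regime come from minimizing that
formula.

The formula is explicit, but the known route to it is long. It goes through a
theorem of \citet{hanxu}, as adapted by \citet{ildiz}, which compares every
Lipschitz function of the ridge estimator with its counterpart in a Gaussian
sequence model. That theorem is invoked once for the second round and twice for
the first. Its own proof uses the convex Gaussian min-max theorem and, together
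with the analysis of its fixed point equations, takes over twenty pages.

In this work, we show that much less is needed. The risk is quadratic, so its
expectation involves only the mean and a weighted variance of one ridge fit.
Both can be read off the normal equations. We make three contributions.
\begin{enumerate}[leftmargin=1.5em]
\item We compute these two moments by removing one column of the design
(Lemmas~\ref{lem:tau}--\ref{lem:one}). The variance, which resolvent methods
obtain by differentiating a deterministic equivalent, comes here from pairing
the normal equations with the residual.
\item We deduce the theorem of \citet{cmm} from a Taylor expansion and one
gradient bound that covers both rounds (Theorem~\ref{thm:main}). No result on
ridge regression or random matrices is assumed. The only concentration tool is
the Maurey--Pisier inequality, whose short proof we include.
\item The same steps give a stronger statement. The statistical error is of
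order $p^{-1/2}$ instead of $(\log p/p)^{1/4}$, the covariance may be singular,
and the noise may vanish. They also cover testing on the shifted distribution
(Theorem~\ref{thm:shift}).
\end{enumerate}

\section{Related work}

\paragraph{Performative learning.}
The framework and the first convergence guarantees for RRM are due to
\citet{perdomo}; see \citet{survey} for a recent survey. The model and the risk
formulas in this paper are those of \citet{cmm}. Regression on labels produced
by an earlier fit also arises in distillation \citep{ildiz} and self-training
\citep{wu}, and both of these analyses draw on \citet{hanxu}.

\paragraph{High-dimensional ridge regression.}
Besides Gaussian comparison, the standard route to the risk of one ridge fit is
to prove a deterministic equivalent for a resolvent and then transfer it to a
derivative \citep{dobriban}. Non-asymptotic versions use the anisotropic local
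law \citep{knowles,hastie} or an interpolation over the samples \citep{cheng}.
These results, like that of \citet{hanxu}, reach beyond what is needed here, for
instance to non-Gaussian data and vanishing penalty. The elementary analysis of
\citet{mourtada} gives upper bounds on the risk rather than an equivalent.

\paragraph{Leave-one-out arguments.}
Two works are closest to ours. For Gaussian data, \citet{jacot} rigorously
approximate the mean of the ridge estimator and its variance along each
eigendirection, by a finite-size analysis of the complex Stieltjes transform.
Lemma~\ref{lem:one} is a statement of the same kind, and we claim novelty only
for its derivation. \citet{simon} give a simple, non-rigorous derivation: they
remove one eigendirection, find the effective regularization from a trace
identity, and obtain the variance by differentiating in the eigenvalues. We
share their first two steps, which in rigorous form (Lemma~\ref{lem:tau}) are
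the classical argument of \citet{silverstein} on the negative real axis.
Removing a column to describe a coordinate of an estimator is also standard
\citep{elkaroui,hanshen,lahiry}. Our simplification is to close the computation
with the energy identity~\eqref{eq:energy}. As a result, we never differentiate
an approximation, and we need no second leave-one-out analysis over the samples.

\section{Preliminaries and problem setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix, and set $\|x\|_\Sigma^2=x^\top\Sigma x$. For a random scalar or vector
$Y$, let $\|Y\|_{L^r}=(\E\|Y\|^r)^{1/r}$. There are $p$ features and $n$ samples
per round, $\kappa=p/n$, and $\lambda$ is the ridge penalty.

\begin{assumption}[Gaussian performative model]\label{ass:model}
A sample from $\D(\theta)$ is a pair $(x,y)$ with
\[
y=x^\top(\ts+D\theta)+w,\qquad x\sim\N(0,\Sigma),\quad w\sim\N(0,\sigma^2),
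\]
where $x$ and $w$ are independent and $D\in\R^{p\times p}$. For constants $M>1$
and $R>0$, the parameters and the initialization $\theta_0$ satisfy
\[
\kappa,\lambda\in[1/M,M],\qquad \sigma,\|\Sigma\|,\|D\|\in[0,M],\qquad
\|\ts\|,\|\theta_0\|\le R.
\]
\end{assumption}

The vectors $\ts,\theta_0$ are fixed; if they are drawn before the data, we
condition on them. Throughout, $C$ and the constants in $O(\cdot)$ depend only
on $M$ and $R$, and may change between occurrences.

Round $k$ of RRM draws $n$ fresh samples from $\D(\theta_{k-1})$, stacks them in
$X^{(k-1)}\in\R^{n\times p}$ and $y^{(k-1)}\in\R^n$, and returns
\begin{equation}\label{eq:rrm}
\theta_k=\frac1p\Big(\frac1pX^{(k-1)\top}X^{(k-1)}+\lambda I_p\Big)^{-1}
X^{(k-1)\top}y^{(k-1)}.
\end{equation}
Performance is measured by the excess risk on $\D(0)$, namely
$\risk(\theta)=\|\theta-\ts\|_\Sigma^2$.

\paragraph{Effective regularization.}
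Define $\tau>0$, and then $\Xi$, $T$ and $\nu$, by
\begin{equation}\label{eq:tau}
\frac1\kappa-\frac\lambda\tau=\frac1p\tr\big[(\Sigma+\tau I_p)^{-1}\Sigma\big],
\qquad \Xi=(\Sigma+\tau I_p)^{-1},\qquad T=\Sigma\Xi,\qquad
\nu=\frac\kappa p\tr[\Sigma^2\Xi^2].
\end{equation}
If $s_1,\dots,s_p$ are the eigenvalues of $\Sigma$, the equation for $\tau$
reads $f(1/\tau)=1/\kappa$, where
\[
f(t)=\lambda t+\frac1p\sum_{j=1}^p\frac{s_jt}{1+s_jt},\qquad t\ge0.
\]
Since $f(0)=0$ and $\lambda\le f'\le\lambda+M$, there is exactly one solution,
and $\kappa\lambda\le\tau\le\kappa(\lambda+M)$. From $I_p-T=\tau\Xi$ we get
$\tau\Sigma\Xi^2=T-T^2$. Taking traces and using \eqref{eq:tau} gives
\begin{equation}\label{eq:nu}
\lambda+\frac{\tau^2}{p}\tr[\Sigma\Xi^2]=\frac\tau\kappa(1-\nu).
\end{equation}
In particular, $1-\nu\ge\kappa\lambda/\tau$. Hence $\tau$, $1/\tau$, $\|\Xi\|$
and $1/(1-\nu)$ are all at most $C$.

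\section{Analysis in the proportional setting}

\paragraph{Deterministic equivalent after two rounds.}
We now state the result; its complete proof is in Appendix~\ref{app:main}.

\begin{theorem}[Excess risk -- proportional]\label{thm:main}
Under Assumption~\ref{ass:model}, there is $C=C(M,R)$ such that, for every
$\delta\in(0,1]$, with probability at least $1-3e^{-p\delta^2/C}$,
\[
|\risk(\theta_2)-\req|\le\delta+C\|D\|^2,
\]
where
\begin{equation}\label{eq:req}
\begin{aligned}
\req={}&\tau\big\langle\ts,\Xi(\tau I_p-2\Xi\Sigma^2D)\Sigma\Xi\ts\big\rangle\\
&+\frac{\nu}{1-\nu}\Big(\sigma^2+\tau^2\big\langle\ts,
\Xi(I_p+2\Xi\Sigma D)\Sigma\Xi\ts\big\rangle\Big).
\end{aligned}
\end{equation}
\end{theorem}

This contains Theorem~5.1 of \citet{cmm}, including the extension to
non-diagonal $D$ that they note. Indeed, \eqref{eq:req} is their formula,
because $\nu/(1-\nu)=\kappa\tr[\Sigma^2\Xi^2]/(p-\kappa\tr[\Sigma^2\Xi^2])$.
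Their hypotheses imply Assumption~\ref{ass:model}. Finally, once $C\ge3$, our
failure probability is at most their $Cpe^{-p\delta^4/C}$. We do not use their
bounds on $\|\Sigma^{-1}\|$ and $1/\sigma$, the condition $\kappa>1$, or the
block structure of $\ts$.

\paragraph{Two identities for two scalars.}
Consider one ridge fit $\hth$ to labels with regression vector $\beta$. In an
eigenbasis of $\Sigma$, the columns of the design are independent. Separating
column $j$ from the others gives the exact formula
\[
\hth_j-\beta_j=\frac{\xi_j-\beta_j}{1+q_j},
\]
where $\xi_j$ is linear and $q_j$ is quadratic in that column. Since one column
has little influence on the rest, $q_j\approx s_jm$ and, for most $j$,
$\E\xi_j^2\approx s_jv/p$, with scalars $m$ and $v$ that do not depend on $j$.
The trace identity \eqref{eq:trace} says that $f(m)\approx1/\kappa$, so
$m\approx1/\tau$. The energy identity \eqref{eq:energy} gives a linear equation
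for $v$, whose coefficient is \eqref{eq:nu}. Both equations have slope at least
$\lambda$, so their stability is immediate.

Performativity enters only at the end. Given $\theta_1$, the expected risk of
$\theta_2$ is close to a quadratic function of $D\theta_1$. To first order in
$D$, the first round therefore matters only through $\E\theta_1\approx T\ts$.

\paragraph{Testing on the shifted distribution.}
One may instead evaluate $\theta_2$ on the distribution $\D(\theta_1)$ that it
was trained on. This changes only the quadratic function just mentioned.
Appendix~\ref{app:shift} uses this observation to recover Theorem~F.1 of
\citet{cmm}, with the same improvements.

\section{Conclusions}

The deterministic equivalent for performative ridge regression follows from a
rank-one update, two exact identities and a gradient bound. This route is
shorter than a characterization of the law of the estimator, and it gives a
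better tail bound. It relies on two hypotheses of the original theorem. The
penalty is bounded away from zero, which makes the scalar equations stable, and
the features are Gaussian, which makes the rotated columns independent. In
particular, we do not reprove the separate extension to sub-Gaussian features in
Appendix~D of \citet{cmm}. It would be interesting to find an equally short
argument for that case.

\begin{thebibliography}{99}
\small

\bibitem[Cheng and Montanari(2024)]{cheng}
C.~Cheng and A.~Montanari. Dimension free ridge regression.
\emph{Annals of Statistics}, 52(6), 2024.

\bibitem[Cyffers et~al.(2026)]{cmm}
E.~Cyffers, A.~Mirrokni, and M.~Mondelli. Optimal regularization for
performative learning. In \emph{ICML}, 2026. arXiv:2510.12249.

\bibitem[Dobriban and Wager(2018)]{dobriban}
E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: Ridge
regression and classification. \emph{Annals of Statistics}, 46(1), 2018.

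\bibitem[El~Karoui(2018)]{elkaroui}
N.~El~Karoui. On the impact of predictor geometry on the performance on
high-dimensional ridge-regularized generalized robust regression estimators.
\emph{Probability Theory and Related Fields}, 170, 2018.

\bibitem[Han and Shen(2023)]{hanshen}
Q.~Han and Y.~Shen. Universality of regularized regression estimators in high
dimensions. \emph{Annals of Statistics}, 51(4), 2023.

\bibitem[Han and Xu(2023)]{hanxu}
Q.~Han and X.~Xu. The distribution of ridgeless least squares interpolators.
arXiv:2307.02044, 2023. Version of January 2026.

\bibitem[Hastie et~al.(2022)]{hastie}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in
high-dimensional ridgeless least squares interpolation.
\emph{Annals of Statistics}, 50(2), 2022.

\bibitem[Ildiz et~al.(2025)]{ildiz}
M.~E. Ildiz, H.~A. Gozeten, E.~O. Taga, M.~Mondelli, and S.~Oymak.
High-dimensional analysis of knowledge distillation: Weak-to-strong
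generalization and scaling laws. In \emph{ICLR}, 2025.

\bibitem[Jacot et~al.(2020)]{jacot}
A.~Jacot, B.~\c{S}im\c{s}ek, F.~Spadaro, C.~Hongler, and F.~Gabriel. Kernel
alignment risk estimator: Risk prediction from training data. In
\emph{NeurIPS}, 2020. arXiv:2006.09796.

\bibitem[Kehrenberg et~al.(2026)]{survey}
T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto. Dissecting
performative prediction: A comprehensive survey. arXiv:2602.10176, 2026.

\bibitem[Knowles and Yin(2017)]{knowles}
A.~Knowles and J.~Yin. Anisotropic local laws for random matrices.
\emph{Probability Theory and Related Fields}, 169, 2017.

\bibitem[Lahiry and Tieplova(2026)]{lahiry}
S.~Lahiry and D.~Tieplova. Inference in high-dimensional time series regression
models. arXiv:2611.39476, 2026.

\bibitem[Mourtada and Rosasco(2022)]{mourtada}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with
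random design. \emph{Comptes Rendus. Math\'ematique}, 360, 2022.

\bibitem[Perdomo et~al.(2020)]{perdomo}
J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative
prediction. In \emph{ICML}, 2020.

\bibitem[Pisier(1986)]{pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In
\emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages
167--241. Springer, 1986.

\bibitem[Silverstein and Bai(1995)]{silverstein}
J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of
a class of large dimensional random matrices.
\emph{Journal of Multivariate Analysis}, 54(2), 1995.

\bibitem[Simon et~al.(2023)]{simon}
J.~B. Simon, M.~Dickens, D.~Karkada, and M.~R. DeWeese. The eigenlearning
framework: A conservation law perspective on kernel regression and wide neural
networks. \emph{Transactions on Machine Learning Research}, 2023.
arXiv:2110.03922.

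\bibitem[Wu et~al.(2026)]{wu}
M.~Wu, A.~Y. Yang, and Q.~Sun. Why self-training helps and hurts: Denoising
vs.\ signal forgetting. arXiv:2602.14029, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $D$ is a general matrix, the statement is invariant under orthogonal
changes of basis. We may thus assume that
$\Sigma=\operatorname{diag}(s_1,\dots,s_p)$.

\paragraph{Gaussian moments.}
For $z\sim\N(0,I_n)$, we have
$\E\|z\|^{2k}=n(n+2)\cdots(n+2k-2)\le(n+2k)^k$. Taking $k=2p$ gives
\begin{equation}\label{eq:chi}
\|z\|_{L^r}\le C\sqrt p\qquad\text{for }1\le r\le4p.
\end{equation}
We also recall the Maurey--Pisier inequality with its standard proof
\citep{pisier}.

\begin{lemma}\label{lem:mp}
Let $g$ be a standard Gaussian vector and $F$ a real $C^1$ function with $F(g)$
integrable. For every $r\ge1$,
$\|F(g)-\E F(g)\|_{L^r}\le\frac\pi2\sqrt r\,\|\nabla F(g)\|_{L^r}$.
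\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$. For each $t$, the vectors
$g_t=g\sin t+g'\cos t$ and $\dot g_t=g\cos t-g'\sin t$ are independent standard
Gaussians. As an $\N(0,1)$ variable has $L^r$ norm at most $\sqrt r$,
conditioning on $g_t$ gives
$\|\langle\nabla F(g_t),\dot g_t\rangle\|_{L^r}\le\sqrt r\,\|\nabla F(g)\|_{L^r}$.
Apply Minkowski's inequality to
$F(g)-F(g')=\int_0^{\pi/2}\langle\nabla F(g_t),\dot g_t\rangle\,dt$, and then
Jensen's inequality in $g'$.
\end{proof}

\paragraph{Mean and variance of one round.}
Fix $\beta\in\R^p$ and let $K=1+\|\beta\|$. Consider the fit $\hth$ given by
\eqref{eq:rrm} for a design $X$ and labels $X\beta+w$. Put $A=X/\sqrt p$ and
$\eps=w/\sqrt p$. The columns $a_j\sim\N(0,s_jI_n/p)$ of $A$ and the noise
$\eps\sim\N(0,\sigma^2I_n/p)$ are independent. With
$G=(AA^\top+\lambda I_n)^{-1}$ and $u=G(A\beta+\eps)$, we have the normal
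equations
\begin{equation}\label{eq:normal}
\hth=A^\top u,\qquad \lambda u=A(\beta-\hth)+\eps.
\end{equation}
The singular value decomposition of $A$ shows that, for every $A$,
\begin{equation}\label{eq:norm}
\|G\|\le\lambda^{-1},\quad\|GA\|\le\lambda^{-1/2},\quad\|A^\top GA\|\le1,
\quad\text{and so}\quad\|\hth\|+\|u\|\le C(\|\beta\|+\|\eps\|).
\end{equation}
Let $G_j$ and $u_j$ be defined like $G$ and $u$, with the column $a_j$ replaced
by zero. They are independent of $a_j$ and also obey \eqref{eq:norm}. Set
\[
q_j=a_j^\top G_ja_j\ge0,\qquad\xi_j=a_j^\top u_j,\qquad
m=\frac1p\tr G,\qquad v=\E\|u\|^2.
\]
Multiply $(G_j^{-1}+a_ja_j^\top)u=A\beta+\eps$ by $G_j$, and then by $a_j^\top$.
Since $a_j^\top u=\hth_j$, this gives in turn
\begin{equation}\label{eq:loo}
u_j-u=(\hth_j-\beta_j)G_ja_j,\qquad
\hth_j-\beta_j=\frac{\xi_j-\beta_j}{1+q_j}.
\end{equation}
We first identify the denominators.

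\begin{lemma}\label{lem:tau}
We have $\|m-1/\tau\|_{L^4}\le C/\sqrt p$, and
$\|q_j-s_j/\tau\|_{L^4}\le C/\sqrt p$ for every $j$.
\end{lemma}

\begin{proof}
The Sherman--Morrison formula $G=G_j-G_ja_ja_j^\top G_j/(1+q_j)$ gives
\[
a_j^\top Ga_j=\frac{q_j}{1+q_j},\qquad
0\le\tr G_j-\tr G=\frac{a_j^\top G_j^2a_j}{1+q_j}\le\frac1\lambda.
\]
Write $q_j=s_jz^\top G_jz/p$, with $z\sim\N(0,I_n)$ independent of $G_j$. Given
$G_j$, this function of $z$ has mean $s_j\tr G_j/p=s_jm+O(1/p)$ and gradient of
norm at most $C\|z\|/p$. Lemma~\ref{lem:mp} and \eqref{eq:chi} yield
\begin{equation}\label{eq:qm}
\|q_j-s_jm\|_{L^4}\le C/\sqrt p.
\end{equation}
Taking the trace of $I_n=\lambda G+GAA^\top$ gives the \emph{trace identity}
\begin{equation}\label{eq:trace}
\frac1\kappa=\lambda m+\frac1p\sum_j\frac{q_j}{1+q_j}.
\end{equation}
Recall that $f'\ge\lambda$ and $f(1/\tau)=1/\kappa$. As $t\mapsto t/(1+t)$ is
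$1$-Lipschitz on $[0,\infty)$, we get
\[
\lambda|m-1/\tau|\le|f(m)-1/\kappa|\le\frac1p\sum_j|q_j-s_jm|.
\]
Both claims now follow from \eqref{eq:qm}.
\end{proof}

Next, we replace $q_j$ by $s_j/\tau$ in \eqref{eq:loo}. Let
$\xi=(\xi_1,\dots,\xi_p)$.

\begin{lemma}\label{lem:seq}
We have $\hth=T\beta+\tau\Xi\xi+\eta$, where
\[
\E\xi=0,\qquad\|\xi\|_{L^2}\le CK,\qquad\|\eta\|_{L^2}\le\frac{CK}{\sqrt p},
\qquad\sum_j\Big|\E\xi_j^2-\frac{s_jv}{p}\Big|\le\frac{CK^2}{\sqrt p}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi} and \eqref{eq:norm}, $u$ and $u_j$ have $L^4$ norm at most
$CK$. Given $u_j$, we have $\xi_j\sim\N(0,s_j\|u_j\|^2/p)$. Thus $\E\xi_j=0$ and
$\|\xi_j\|_{L^4}\le CK/\sqrt p$, which proves the first two claims. It also
shows that the numbers $\omega_j=\|\xi_j-\beta_j\|_{L^4}$ satisfy
$\sum_j\omega_j^2\le CK^2$.

The $j$-th coordinate of $T\beta+\tau\Xi\xi$ is
$\beta_j+(\xi_j-\beta_j)/(1+s_j/\tau)$. Hence \eqref{eq:loo} gives
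\[
|\eta_j|\le|\xi_j-\beta_j|\,|q_j-s_j/\tau|,\qquad
\|u_j-u\|\le|\xi_j-\beta_j|\,\|a_j\|/\lambda.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:tau} and \eqref{eq:chi}, we obtain
$\|\eta_j\|_{L^2}\le C\omega_j/\sqrt p$ and $\|u_j-u\|_{L^2}\le C\omega_j$. The
first bound proves the third claim. The second gives
\[
\Big|\E\xi_j^2-\frac{s_jv}{p}\Big|
=\frac{s_j}{p}\big|\E\langle u_j-u,u_j+u\rangle\big|\le\frac{CK\omega_j}{p},
\]
and the last claim follows from $\sum_j\omega_j\le CK\sqrt p$.
\end{proof}

It remains to determine $v$.

\begin{lemma}\label{lem:one}
Let $h=\hth-T\beta$. Then $\|\E h\|\le CK/\sqrt p$ and
\[
\E\|h\|_\Sigma^2=V(\beta)+O\Big(\frac{K^2}{\sqrt p}\Big),\qquad\text{where}\quad
V(\beta)=\frac{\nu}{1-\nu}\big(\sigma^2+\tau^2\|\Xi\beta\|_\Sigma^2\big).
\]
\end{lemma}

\begin{proof}
In this proof, $\simeq$ denotes equality up to $O(K^2/\sqrt p)$. By
Lemma~\ref{lem:seq}, $h=\tau\Xi\xi+\eta$, so $\E h=\E\eta$ obeys the stated
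bound. As $\Sigma$ and $\Xi$ are diagonal, the same lemma gives
\begin{equation}\label{eq:second}
\E\|h\|^2\simeq\frac{\tau^2v}{p}\tr[\Sigma\Xi^2],\qquad
\E\|h\|_\Sigma^2\simeq\frac{\tau^2v}{p}\tr[\Sigma^2\Xi^2]
=\frac{\nu\tau^2}{\kappa}\,v.
\end{equation}
Pairing the second equation in \eqref{eq:normal} with $u$ gives the
\emph{energy identity}
\begin{equation}\label{eq:energy}
\lambda\|u\|^2=\langle\hth,\beta-\hth\rangle+\langle\eps,u\rangle.
\end{equation}
We take expectations. Since $\hth=T\beta+h$ and $\beta-\hth=\tau\Xi\beta-h$, the
bound on $\E h$ gives
$\E\langle\hth,\beta-\hth\rangle\simeq\tau\|\Xi\beta\|_\Sigma^2-\E\|h\|^2$.
Since $\eps$ is centered and independent of $A$, Lemma~\ref{lem:tau} gives
$\E\langle\eps,u\rangle=\E[\eps^\top G\eps]=\sigma^2\E m\simeq\sigma^2/\tau$.
With the first relation in \eqref{eq:second}, we obtain
\[
\Big(\lambda+\frac{\tau^2}{p}\tr[\Sigma\Xi^2]\Big)v
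\simeq\frac{\sigma^2}{\tau}+\tau\|\Xi\beta\|_\Sigma^2.
\]
By \eqref{eq:nu}, the coefficient of $v$ is $\tau(1-\nu)/\kappa$. Multiplying by
the bounded factor $\tau\nu/(1-\nu)$ gives $(\nu\tau^2/\kappa)v\simeq V(\beta)$,
and the second relation in \eqref{eq:second} finishes the proof.
\end{proof}

\paragraph{Expected risk after two rounds.}
Let $\Phi(\beta)=\|T\beta-\ts\|_\Sigma^2+V(\beta)$. Given $\theta_1$, the second
round is a fit with $\beta=\ts+D\theta_1$. Expanding
$\risk(\theta_2)=\|(T\beta-\ts)+h\|_\Sigma^2$ and applying Lemma~\ref{lem:one},
we get
\[
\E[\risk(\theta_2)\mid\theta_1]=\Phi(\ts+D\theta_1)
+O\big((1+\|\theta_1\|^2)/\sqrt p\big).
\]
The function $\Phi$ is quadratic, its Hessian has norm at most $C$, and
\begin{equation}\label{eq:phi}
\Phi(\ts)=\tau^2\|\Xi\ts\|_\Sigma^2+V(\ts),\qquad
\nabla\Phi(\ts)=-2\tau\Sigma^2\Xi^2\ts+\frac{2\nu\tau^2}{1-\nu}\Sigma\Xi^2\ts.
\end{equation}
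The first round is a fit with $\beta=\ts+D\theta_0$. Thus
$\E\|\theta_1\|^2\le C$ by \eqref{eq:norm}, and
$\|\E\theta_1-T\ts\|\le C(\|D\|+p^{-1/2})$ by Lemma~\ref{lem:one}. Expanding
$\Phi$ around $\ts$ and averaging over $\theta_1$ therefore gives
\begin{equation}\label{eq:mean}
\E\risk(\theta_2)=\Phi(\ts)+\langle\nabla\Phi(\ts),DT\ts\rangle
+O\big(\|D\|^2+p^{-1/2}\big).
\end{equation}
By \eqref{eq:phi}, the first term on the right is the part of \eqref{eq:req}
that does not involve $D$, and the second is the part linear in $D$. Their sum
is $\req$.

\paragraph{Fluctuations.}
Write the data of round $k\in\{1,2\}$ as $A_k=Z_k\Sigma^{1/2}/\sqrt p$ and
$\eps_k=\sigma z_k/\sqrt p$, where the entries of $Z_1,Z_2,z_1,z_2$ form one
standard Gaussian vector $g$. As $\lambda>0$, both $\theta_1$ and $\theta_2$ are
smooth functions of $g$. Let $W=1+\|\eps_1\|+\|\eps_2\|$.

\begin{lemma}\label{lem:grad}
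Let $\partial$ denote the derivative in $g$ along any unit vector. For
$k\in\{1,2\}$, we have $\|\theta_k\|\le CW$ and
$\|\partial\theta_k\|\le CW/\sqrt p$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:norm}, applied to each round in turn. For the
second, differentiate \eqref{eq:normal} and eliminate $\partial u$ to get
\[
\partial\hth=\lambda(A^\top A+\lambda I_p)^{-1}(\partial A)^\top u
+A^\top G\big[(\partial A)(\beta-\hth)+A\,\partial\beta+\partial\eps\big].
\]
In both rounds, $\|\partial A\|,\|\partial\eps\|\le C/\sqrt p$ and
$\|\beta\|+\|\eps\|\le CW$. Thus \eqref{eq:norm} gives
$\|\partial\hth\|\le\|\partial\beta\|+CW/\sqrt p$. The claim follows, as
$\partial\beta=0$ in the first round and $\partial\beta=D\,\partial\theta_1$ in
the second.
\end{proof}

\paragraph{Concluding the proof.}
By Lemma~\ref{lem:grad}, the gradient of $\risk(\theta_2)$ in $g$ has norm at
most $CW^2/\sqrt p$. By \eqref{eq:chi}, $\|W^2\|_{L^r}\le C$ for $1\le r\le p$.
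Lemma~\ref{lem:mp} then gives
$\|\risk(\theta_2)-\E\risk(\theta_2)\|_{L^r}\le C\sqrt{r/p}$. Combining this
with \eqref{eq:mean}, we find $C_1=C_1(M,R)\ge1$ such that
\[
Y=\big(|\risk(\theta_2)-\req|-C_1\|D\|^2\big)_+\qquad\text{satisfies}\qquad
\|Y\|_{L^r}\le C_1\sqrt{r/p}\quad\text{for }1\le r\le p.
\]
Take $r=p\delta^2/(eC_1)^2\le p$. If $r\ge1$, Markov's inequality gives
$\Pr(Y>\delta)\le(\|Y\|_{L^r}/\delta)^r\le e^{-r}$. If $r<1$, then $3e^{-r}>1$.
In both cases $\Pr(Y>\delta)\le3e^{-r}$, which is Theorem~\ref{thm:main} with
$C=(eC_1)^2$. \qed

\section{Test risk on the shifted distribution}\label{app:shift}

The excess risk of $\theta_2$ on $\D(\theta_1)$ is
$\overline\risk=\|\theta_2-\ts-D\theta_1\|_\Sigma^2$.

\begin{theorem}[Excess risk -- shifted distribution]\label{thm:shift}
Theorem~\ref{thm:main} remains true with $\risk(\theta_2)$ replaced by
$\overline\risk$ and $\req$ replaced by
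\[
\overline\risk_{\mathrm{eq}}=\frac{\nu\sigma^2+\tau^2\big\langle\ts,
\Xi(I_p+2\Xi\Sigma D)\Sigma\Xi\ts\big\rangle}{1-\nu}.
\]
\end{theorem}

\begin{proof}
With $\beta=\ts+D\theta_1$, we have
$\overline\risk=\|(T\beta-\beta)+h\|_\Sigma^2$. The derivation of
\eqref{eq:mean} therefore applies with $\Phi$ replaced by
\[
\overline\Phi(\beta)=\|T\beta-\beta\|_\Sigma^2+V(\beta)
=\frac{\nu\sigma^2+\tau^2\|\Xi\beta\|_\Sigma^2}{1-\nu},
\]
and $\overline\Phi(\ts)+\langle\nabla\overline\Phi(\ts),DT\ts\rangle
=\overline\risk_{\mathrm{eq}}$. By Lemma~\ref{lem:grad}, the gradient of
$\overline\risk$ in $g$ also has norm at most $CW^2/\sqrt p$, so the last
paragraph of Appendix~\ref{app:main} applies unchanged.
\end{proof}

\end{document}
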